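# What the mean exceedance of a point pattern reveals about its tail

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-class classifier for point patterns can be built from the number, the maximum and the mean of the exceedances of $-\log p(\mathbf x)$ over a high threshold. This paper asks how much of the tail can be recovered from the distribution of the mean alone.

For i.i.d. points, and thresholds at which the expected number of exceedances tends to some $\lambda\in(0,\infty)$, we show that the normalized mean exceedance has a non-degenerate limit if and only if the tail lies in a max-domain of attraction.

At a single threshold there is a phase transition. Suppose that the excesses are i.i.d. and non-negative, and that their number is Poisson with known rate $\lambda$. The distribution of the mean determines every excess distribution if and only if $\lambda\le\lambda_0=0.7680\ldots$. Here $\lambda_0$ is the first positive zero of $\sum_n\ell(n)\lambda^{n-1}/(n-1)!$, and $\ell$ is the Liouville function. In the uniform distance between Laplace transforms we find the exact stability constant. In the same distance, the minimax risk based on $m$ independent means is of order $m^{-1/2}$ uniformly in $\lambda\le\lambda_0$, and does not tend to zero when $\lambda>\lambda_0$.

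**Keywords:** Extreme value theory; novelty detection; mean exceedance; identifiability; minimax estimation

## 1. Introduction

In one-class classification of point patterns, a set $S=\{\mathbf x_1,\dots,\mathbf x_k\}\subset\mathbb R^d$ is compared with a model $X$ of normal behaviour that has density $p$. Luca et al. (2016) summarize $S$ by three features of the values of $Z=-\log p(X)$ above a threshold $u_k$: their number $N_k$, their largest excess $M_k$ and their mean excess $V_k$. Assuming that $Z$ is in the Gumbel domain of attraction, they use extreme value theory (EVT) to derive the limiting distributions of these features.

This article considers the reverse direction. If the mean exceedance has the distribution that EVT predicts, must the tail be the one that EVT assumes? For the maximum or the sum of the excesses, an explicit formula can be inverted. The mean is harder, because the division by an unrecorded count mixes infinitely many scales.

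Three results are obtained.

- For i.i.d. points with $E(N_k)\to\lambda\in(0,\infty)$, the limit theorem for $V_k$ has a complete converse. This also identifies all its possible non-degenerate limits.
- At a single threshold, with a Poisson count of known rate $\lambda$, the mean determines every excess distribution exactly when $\lambda\le\lambda_0$. The critical rate depends on whether each possible count has an even or an odd number of prime factors.
- In this Poisson model, with error measured between Laplace transforms, the parametric rate of estimation holds up to and including $\lambda_0$. Beyond it, no estimator is uniformly consistent, even for excesses in $[0,1]$.

Section 2 reviews related work and the EVT that is needed. Section 3 states the results, Section 4 gives numerical examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Related work and EVT

We first place the question in the literature and then fix notation.

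### 2.1 Related work

EVT was applied to density values by Clifton et al. (2011), and the three features above were fused by Luca et al. (2016). Hyndman and Frazier (2026) study anomaly detection with $-\log p(X)$ under assumptions on its tail. These works argue from the tail to the features.

The classical converse is due to Balkema and de Haan (1974) and Pickands (1975), and concerns a single excess. Mason (1982) and Ghosh and Resnick (2011) give converses to laws of large numbers for averages of a growing number of extremes. In our setting the number of terms stays bounded in probability and the limit is random.

Recovering a distribution from a random *sum* is called decompounding (Prokhorov and Ushakov, 2002; Buchmann and Grübel, 2003). The mean exceedance is instead a randomly weighted *average*. Pitman (2018) surveys such averages. Their moment formulas allow a bounded summand distribution to be recovered, and explicit transform identities are available for Dirichlet and Pitman–Yor weights. Neither tool gives a critical rate or a uniform error bound in the present model.

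For linear forms with fixed weights $w_j$, it is classical that uniqueness is tied to the zeros of $\sum_jw_j^s$ (Kagan et al., 1973; see also Belomestny, 2003). Jacobsen et al. (2009) use such zeros to build log-periodic tails that a linear filter turns into regularly varying ones. Our counterexample in Lemma 6 adapts this idea. The main work here is on the positive side: the converse at every rate, and uniqueness and estimation up to and at the critical rate. We are not aware of earlier results of these kinds for the mean exceedance.

### 2.2 Domains of attraction

Let $\mathsf e$ be a standard exponential variable and let $U(s)=\inf\{z: P(Z>z)\le e^{-s}\}$, so that $Z$ is distributed as $U(\mathsf e)$. Put $\psi_\xi(x)=(e^{\xi x}-1)/\xi$, with $\psi_0(x)=x$. The distribution of $\psi_\xi(\mathsf e)$ is the generalized Pareto distribution (GPD) $H_\xi$.

The variable $Z$ is in the max-domain of attraction with shape $\xi$ if and only if, for some $a(s)>0$,

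$$\lim_{s\to\infty}\frac{U(s+x)-U(s)}{a(s)}=\psi_\xi(x)\qquad\text{for all }x\in\mathbb R \tag{1}$$

(de Haan and Ferreira, 2006, Theorem 1.1.6). For $\xi>0$ the tail is then regularly varying, and for $\xi\le0$ the positive part of $Z$ has all moments.

The Gumbel case $\xi=0$ is not automatic for $Z=-\log p(X)$. If $p(x)=\alpha x^{-1}(\log x)^{-1-\alpha}$ on $(e,\infty)$, then $\log X$ is Pareto and $Z$ has shape $1/\alpha$.

### 2.3 The Poisson model for the mean exceedance

Let $N$ be Poisson with rate $\lambda$, conditioned to be positive:

$$q_n=P(N=n)=\frac{\lambda^n}{n!\,(e^\lambda-1)},\qquad n\ge1 .$$

Let $Y_1,Y_2,\dots$ be i.i.d. with distribution $F$, independent of $N$. We write $T_\lambda F$, or $T_\lambda[Y_1]$, for the distribution of $(Y_1+\dots+Y_N)/N$. This is the exact distribution of the mean exceedance when a pattern has a Poisson number of i.i.d. points and at least one exceedance. The limit in Theorem 1(iii) of Luca et al. (2016) is $T_\lambda H_0$.

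For $F$ on $[0,\infty)$ with Laplace transform $L_F$,

$$L_{T_\lambda F}(t)=\sum_{n\ge1}q_nL_F(t/n)^n. \tag{2}$$

By comparison, the maximum has distribution function $(e^{\lambda F}-1)/(e^\lambda-1)$ and the sum has transform $(e^{\lambda L_F}-1)/(e^\lambda-1)$. Each of these determines $F$ at every rate.

## 3. Learning the tail from the mean exceedance

Section 3.1 treats a threshold that rises with the size of the pattern. Sections 3.2 and 3.3 treat a single threshold.

### 3.1 A rising threshold

For i.i.d. real variables $Z_1,Z_2,\dots$ distributed as $Z$, let

$$N_k=\sum_{i=1}^k\mathbb I_{\{Z_i>u_k\}},\qquad V_k=\frac1{N_k}\sum_{i=1}^k(Z_i-u_k)\,\mathbb I_{\{Z_i>u_k\}}.$$

The distribution of $V_k$ is always taken conditionally on $N_k\ge1$. Two distributions have the same *type* if they differ by an increasing affine map. The following theorem is proved in Appendix A.1.

**Theorem 1** *Suppose that $kP(Z>u_k)\to\lambda\in(0,\infty)$. The following are equivalent:*

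*(a) For some constants $d_k>0$ and $b_k$, the distribution of $(V_k-b_k)/d_k$ converges to a non-degenerate distribution $G$.*

*(b) $Z$ is in a max-domain of attraction, with some shape $\xi\in\mathbb R$.*

*In that case $G$ has the type of $T_\lambda H_\xi$. Different values of $\xi$ give different types.*

In particular, conclusions (i) and (iii) of Theorem 1 of Luca et al. (2016) together force $Z$ to be in the Gumbel domain. No moments or smoothness are assumed.

### 3.2 A single threshold

It would be natural to prove Theorem 1 by inverting $T_\lambda$, but this is not always possible. In this subsection and the next, all distributions are on $[0,\infty)$. We call $F$ *determined* if no other such distribution has the same image under $T_\lambda$.

The Liouville function $\ell(n)$ equals $1$ or $-1$ according as $n$ has an even or an odd number of prime factors, counted with multiplicity. Put

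$$a_n=\frac{nq_n}{q_1}=\frac{\lambda^{n-1}}{(n-1)!},\qquad \Lambda(\lambda,\alpha)=\sum_{n\ge1}\ell(n)\,a_n\,n^{-\alpha}.$$

Let $\lambda_0=0.7680\ldots$ be the first positive zero of

$$\Lambda(\lambda,0)=1-\lambda-\frac{\lambda^2}{2!}+\frac{\lambda^3}{3!}-\frac{\lambda^4}{4!}+\frac{\lambda^5}{5!}-\frac{\lambda^6}{6!}-\frac{\lambda^7}{7!}+\cdots$$

Distances are measured by

$$\rho(F_1,F_2)=\sup_{t>0}|L_{F_1}(t)-L_{F_2}(t)|.$$

This is the Kolmogorov distance after both variables have been divided by an independent exponential variable. It does not depend on the unit of measurement, and convergence in $\rho$ implies weak convergence. The next theorem is proved in Appendix A.2.

**Theorem 2** *In the Poisson model of Section 2.3:*

*(i) Every distribution is determined if and only if $\lambda\le\lambda_0$. For each $\lambda>\lambda_0$ there are a GPD $H_\xi$ and a distribution $F$ in no max-domain of attraction such that $T_\lambda F=T_\lambda H_\xi$.*

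*(ii) For $\lambda\le\lambda_0$,*

$$\inf_{F_1\ne F_2}\frac{\rho(T_\lambda F_1,T_\lambda F_2)}{\rho(F_1,F_2)}=E[N\ell(N)]. \tag{3}$$

*(iii) For $\lambda\le3/2$ and $\alpha>0$, every distribution with a finite moment of order $\alpha$ is determined if and only if $\Lambda(\lambda,\alpha)\ge0$.*

Thus a tail to which EVT does not apply can imitate a GPD exactly at one threshold. By Theorem 1 it cannot keep doing so as the threshold rises.

### 3.3 Estimation from observed means

Suppose that $\lambda$ is known and that $m$ independent observations from $T_\lambda F$ are available. The minimax risk is

$$\mathcal R_m(\lambda)=\inf_{\hat F}\sup_F E\,\rho(\hat F,F).$$

The constant in (3) vanishes at $\lambda_0$, which suggests that the risk deteriorates as $\lambda$ approaches $\lambda_0$. The following theorem, proved in Appendix A.3, shows that its order does not.

**Theorem 3** *There is an absolute constant $C$ such that:*

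*(i) For all $\lambda\le\lambda_0$ and all $F_1,F_2$,*

$$\rho(F_1,F_2)\le C\sup_x|T_\lambda F_1(x)-T_\lambda F_2(x)|.$$

*(ii) For all $\lambda\le\lambda_0$ and $m\ge1$,*

$$\frac1{16\sqrt m}\le\mathcal R_m(\lambda)\le\frac C{\sqrt m}.$$

*(iii) For each $\lambda>\lambda_0$, $\inf_m\mathcal R_m(\lambda)>0$.*

*Both lower bounds remain true if $F$ is restricted to distributions on $[0,1]$.*

The perturbations used to approach the infimum in (3) oscillate in $\log t$, and change sign almost exactly when $t$ is multiplied by 2 or by 3. Since $\log3/\log2$ cannot be approximated too well by rationals, such perturbations must oscillate quickly. Sampling noise in a Laplace transform is very small at those frequencies.

## 4. Examples

The numbers in this section are obtained by summing the series $\Lambda$.

### 4.1 The stability constant

Applying the triangle inequality to (2) gives the lower bound $q_1(2-e^\lambda)$ for the ratio in (3). This bound is informative only for $\lambda<\log2$. Table 1 compares it with the exact value.

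| $\lambda$ | 0.25 | 0.50 | 0.70 | 0.75 | $\lambda_0$ |
|---|---|---|---|---|---|
| Triangle inequality | 0.630 | 0.271 | none | none | none |
| $E[N\ell(N)]$ | 0.635 | 0.303 | 0.071 | 0.019 | 0 |

Table 1: The elementary bound and the exact constant.

### 4.2 One expected exceedance per pattern

Luca et al. (2016) write $\lambda=e^{-u}$ with $u\ge0$. The transition falls inside this range, at $u=0.2639\ldots$. Their synthetic experiment uses $u=0$, so that $\lambda=1>\lambda_0$.

Here $\Lambda(1,0.403)<0<\Lambda(1,0.404)$. By Theorem 2(iii), every distribution with a finite moment of order $0.404$ is determined. This covers their exponential model, and every $H_\xi$ with $\xi\le2.47$. By Lemmas 5 and 6, no $H_\xi$ with $\xi\ge2.49$ is determined.

A finite mean postpones the transition without removing it. Since $\Lambda(1.476,1)>0>\Lambda(1.477,1)$, all distributions with finite mean are determined at $\lambda=1.476$, but not at $\lambda=1.477$.

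## 5. Conclusion

For i.i.d. points and a finite positive limiting rate, convergence of the normalized mean exceedance to a non-degenerate limit is equivalent to the domain of attraction condition. At a single threshold in the Poisson model, the means alone support uniformly consistent estimation in $\rho$ exactly when $\lambda\le\lambda_0$. The joint distribution of count and mean always determines $F$, as one sees by conditioning on $N=1$. This gives a reason for fusing the features that is separate from the control of false alarms.

The results assume independence, and Theorems 2 and 3 assume a known rate. We have not determined the minimax risk in the stronger Kolmogorov distance for $\log2\le\lambda\le\lambda_0$.

## Appendix A. Proofs

Throughout, $T=T_\lambda$, and $C$ denotes a constant that may change from line to line.

### A.1 Proof of Theorem 1

Let $s_k=-\log P(Z>u_k)=\log(k/\lambda)+o(1)$. Given $Z>u_k$, the variable $Z$ is distributed as $U(s_k+\mathsf e)$. So $(V_k-b_k)/d_k$ is distributed as the mean of $N_k$ independent copies of $R_k(\mathsf e)$, where

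$$R_k(x)=\frac{U(s_k+x)-u_k-b_k}{d_k},\qquad x>0 .$$

The conditional distribution of $N_k$ converges in total variation to that of $N$. Hence, if $R_k\to R$ almost everywhere, the normalized mean converges to $T[R(\mathsf e)]$.

If (b) holds, take $b_k=U(s_k)-u_k$ and $d_k=a(s_k)$. Then (1) gives (a) with limit $TH_\xi$. For the rest of the proof, assume (a).

**Step 1: subsequential limits.** The distribution of the normalized mean dominates $q_1+o(1)$ times that of $R_k(\mathsf e)$, so the latter distributions are tight. Every subsequence therefore has a further subsequence along which $R_k$ converges, at continuity points, to a finite, non-decreasing, right-continuous function $R$ on $(0,\infty)$. Since $T[R(\mathsf e)]=G$, the function $R$ is not constant.

Fix $y>0$ and put $k'=\lfloor ke^y\rfloor$, so that $s_{k'}-s_k\to y$. Along the subsequence,

$$\frac{V_{k'}+u_{k'}-u_k-b_k}{d_k}\ \xrightarrow{\ d\ }\ T[R(y+\mathsf e)].$$

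By (a) and the convergence of types theorem, this limit is degenerate or has the type of $G$. Its left endpoint is $R(y)$, and it is non-degenerate for small $y$. So $G$ has a finite left endpoint, which we move to $0$ by changing $b_k$.

Then $R(0+)=0$ and, for $W\sim G$ and some $c(y)\ge0$,

$$R(y)+c(y)W\ \sim\ T[R(y+\mathsf e)],\qquad y>0. \tag{4}$$

The set $I=\{y:c(y)>0\}$ consists of those $y$ for which $R$ is not constant on $[y,\infty)$. It is a non-empty interval $(0,y_+)$.

**Step 2: smoothness.** For $t>0$ define

$$J_t(y)=e^y\int_y^\infty e^{-x-tR(x)}\,dx,\qquad \Psi_t(y)=\sum_{n\ge1}q_nJ_{t/n}(y)^n .$$

The function $\Psi_t$ is positive and continuous on $(0,\infty)$. If $R\in C^j(I)$, then $\Psi_t\in C^{j+1}(I)$, because $J_{t/n}\le1$ and its first $j+1$ derivatives are locally bounded uniformly in $n$.

By (2) and (4), $\Psi_t(y)=e^{-tR(y)}L_G(tc(y))$. With $\omega(c)=L_G(2c)/L_G(c)^2$ this gives

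$$\omega(c(y))=\frac{\Psi_2(y)}{\Psi_1(y)^2},\qquad R(y)=\log\frac{L_G(c(y))}{\Psi_1(y)}. \tag{5}$$

As $G$ is non-degenerate, $(\log L_G)''>0$ on $(0,\infty)$. Therefore $\omega$ is continuous on $[0,\infty)$, and is smooth with $\omega'>0$ on $(0,\infty)$. It follows from (5) that $c$ and $R$ are continuous on $(0,\infty)$. By induction on $j$, both are smooth on $I$.

**Step 3: identification.** Since $R$ is continuous and not constant, the open set $I'=\{y\in I:R'(y)>0\}$ is non-empty. Fix $y\in I'$ and let $L$ be the Laplace transform of $R(y+\mathsf e)-R(y)$. Watson's lemma gives

$$L(t)=\frac1{R'(y)t}-\frac{1+R''(y)/R'(y)}{(R'(y)t)^2}+O(t^{-3}),\qquad t\to\infty .$$

For $n\ge3$, Jensen's inequality gives $L(t/n)^n\le L(t/3)^3=O(t^{-3})$. Write $\sigma=R'(y)/c(y)$ and $\xi=R''(y)/R'(y)$. Then (2) and (4) yield

$$L_G(t)=\frac{q_1}{\sigma t}+\frac{4q_2-q_1(1+\xi)}{(\sigma t)^2}+O(t^{-3}). \tag{6}$$

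So $\sigma$ and $\xi$ are determined by $G$. They depend neither on $y$ nor on the subsequence.

On a component of $I'$ we thus have $R'(y)=\sigma c(y)=Ke^{\xi y}$ with $K>0$. If the component had an endpoint in $(0,\infty)$, continuity of $c$ would place it in $I$, and continuity of $R'$ would then place it in $I'$. This is impossible, so $I'=(0,\infty)$. Letting $y\downarrow0$ in (4) gives $c(0+)=1$. Hence $R=\sigma\psi_\xi$.

**Step 4: conclusion.** The whole sequence $R_k$ converges to $\sigma\psi_\xi$, locally uniformly on $(0,\infty)$ by monotonicity. For large real $s$ take $k=\lfloor\lambda e^{s-1}\rfloor$, so that $s-s_k\to1$. Then (1) holds for $x>0$ with $a(s)=\sigma e^\xi d_k$. Comparing increments gives $a(s+x)/a(s)\to e^{\xi x}$ for $x>0$, which extends (1) to $x<0$.

This proves (b) and identifies the type of $G$. Finally, (6) holds for $TH_\xi$ with $\sigma=1$. Its second coefficient divided by the square of its first is invariant under scaling and determines $\xi$. All $TH_\xi$ have left endpoint $0$, so their types are distinct. ∎

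### A.2 Proof of Theorem 2

Let $F_1,F_2$ have transforms $L_1,L_2$, and put $h=L_1-L_2$. Write $[x,y]_n=\sum_{i=0}^{n-1}x^iy^{n-1-i}$ and define

$$A_n(t)=\frac{a_n}n\,[L_1(t/n),L_2(t/n)]_n,$$

$$\mathcal Ag(t)=\sum_{n\ge1}A_n(t)g(t/n),\qquad \mathcal A_0g(t)=\sum_{n\ge1}a_ng(t/n).$$

By (2),

$$L_{TF_1}-L_{TF_2}=q_1\mathcal Ah\qquad\text{on }\operatorname{Re}t>0. \tag{7}$$

For $t>0$ let $\delta(t)=1-\frac12\big(L_1(t/2)+L_2(t/2)\big)$. This function is non-decreasing and concave, and it is positive if $F_1\ne F_2$. For arguments in the closed unit disc,

$$\tfrac1n\big|[x,y]_n-[x',y']_n\big|\le\tfrac{n-1}2\big(|x-x'|+|y-y'|\big). \tag{8}$$

Consequently, for $t>0$,

$$0\le A_n\le a_n,\qquad a_n-A_n\le(n-1)a_n\delta,\qquad a_2-A_2=\lambda\delta. \tag{9}$$

The first lemma is a maximum principle for $\mathcal A$. It rests on the signs $\ell(n)$ being the least favourable ones. An analogous fact for the hard-core lattice gas is discussed by Scott and Sokal (2005).

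**Lemma 4** *Let $\lambda\le3/2$, $\alpha\ge0$ and $\Lambda=\Lambda(\lambda,\alpha)\ge0$. Put*

$$w(t)=t^\alpha,\qquad z=\lambda2^{-\alpha},\qquad c=z-0.95z^2,\qquad S=\sum_{\ell(n)=-1}a_nn^{-\alpha}.$$

*Then $c>0$ and $S<2$. Moreover, there is an operator $\mathcal Pf(t)=f(t)+\sum_{n\ge2}P_n(t)f(t/n)$, with $P_n\ge0$ and $\mathcal Pw\le(1-S/2)^{-2}w$, that has the following property. If a complex function $g$ satisfies $|g|\le Mw$ on $(0,t_0]$, with equality at $t_0$, then*

$$M\,\mathcal P[(\Lambda+c\delta)w](t_0)\le\mathcal P|\mathcal Ag|(t_0). \tag{10}$$

**Proof** For $\lambda\le3/2$ we have $\sum_{n\ge4}a_n<\min(1,a_3)$; by monotonicity it suffices to check this at $3/2$. Hence $0\le\Lambda<1-z$ and $0\le\Lambda<2-S$, which gives $c>0$ and $S<2$. Since $\ell(2)=\ell(3)=\ell(5)=-1$, we also have

$$\sum_{\ell(n)=1}(n-1)a_nn^{-\alpha}\le z^2\,\frac{e^\lambda-1-\lambda-\lambda^3/6}{\lambda}\le0.95z^2. \tag{11}$$

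For integers $j,l\ge2$,

$$\frac{a_{jl}}{a_ja_l}=\binom{j+l-2}{j-1}^{-1}\prod_{i=j+l-1}^{jl-1}\frac\lambda i\le\frac14. \tag{12}$$

Furthermore, $[x,y]_{jl}=[x^l,y^l]_j\,[x,y]_l$, and $L_i(t/(jl))^l\le L_i(t/j)$ by Jensen's inequality. With (12) this gives

$$A_{jl}(t)\le\tfrac14A_j(t)A_l(t/j). \tag{13}$$

Split $\mathcal A=\mathrm{Id}+\mathcal O+\mathcal E$, where $\mathcal O$ contains the terms with $\ell(n)=-1$, and $\mathcal E$ those with $\ell(n)=1$ and $n>1$. Every index in $\mathcal E$ is a product of two indices in $\mathcal O$. By (13), the operator $\mathcal K=\mathcal O^2/4-\mathcal E$ has non-negative coefficients. By its definition,

$$\mathrm{Id}\pm\mathcal O+\mathcal E=(\mathrm{Id}\pm\mathcal O/2)^2-\mathcal K. \tag{14}$$

In the norm $\sup|f|/w$, the operator $\mathcal O$ has norm at most $S<2$. Define

$$\mathcal P=(\mathrm{Id}-\mathcal O/2)^{-2}=\sum_{j\ge0}(j+1)(\mathcal O/2)^j .$$

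The upper sign in (14) gives $g=(\mathrm{Id}+\mathcal O/2)^{-2}(\mathcal Kg+\mathcal Ag)$, and therefore

$$|g|\le M\mathcal P\mathcal Kw+\mathcal P|\mathcal Ag|.$$

The lower sign gives $w-\mathcal P\mathcal Kw=\mathcal P(\mathrm{Id}-\mathcal O+\mathcal E)w$. By (9) and (11),

$$\frac{(\mathrm{Id}-\mathcal O+\mathcal E)w}{w}=\Lambda-\sum_n\ell(n)(a_n-A_n)n^{-\alpha}\ge\Lambda+c\delta .$$

Evaluating at $t_0$ proves (10). ∎

Inequality (11) also shows that $\lambda\,\partial\Lambda/\partial\lambda\le-c<0$ wherever $\Lambda\ge0$ and $0<\lambda\le3/2$. Since $\Lambda(0.768,0)>0>\Lambda(0.7681,0)$, the function $\Lambda(\cdot,0)$ is positive on $(0,\lambda_0)$ and negative on $(\lambda_0,3/2]$.

For the negative statements we use the entire function

$$D(s)=\sum_{n\ge1}a_nn^{-s},\qquad \sigma_*=\sup\{\operatorname{Re}s:D(s)=0\}.$$

Here $\sigma_*<\infty$, because $D(s)\to1$ uniformly as $\operatorname{Re}s\to\infty$.

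**Lemma 5** *For $\gamma>\sigma_*$, the coefficients of $1/D(s)=\sum_n a_n^*n^{-s}$ satisfy $\sum_n|a_n^*|n^{-\gamma}<\infty$. If $\Lambda(\lambda,\alpha)<0$, then $\sigma_*>\alpha$. If $\lambda>\lambda_0$, then $\sigma_*>0$.*

**Proof** Hewitt and Williamson (1957) proved the following. If a Dirichlet series converges absolutely on a closed half-plane and is bounded away from zero there, then its reciprocal is an absolutely convergent Dirichlet series on that half-plane.

Suppose that $D$ were not bounded away from zero on $\operatorname{Re}s\ge\gamma$. By Montel's theorem, some vertical translates of $D$ would converge to a function that has a zero in this half-plane and tends to 1 at $+\infty$. The translates have no zeros in $\operatorname{Re}s>\sigma_*$, so this contradicts Hurwitz's theorem. The first claim follows.

Now let $\chi$ be completely multiplicative with values in $[-1,1]$, and suppose that $\sum\chi(n)a_nn^{-\alpha}<0$. Then $\sum\chi(n)a_nn^{-\gamma}=0$ for some $\gamma>\alpha$. If $\gamma>\sigma_*$, the product of this sum with $\sum\chi(n)a_n^*n^{-\gamma}$ would equal 1. Hence $\sigma_*\ge\gamma>\alpha$. Taking $\chi=\ell$ proves the second claim, and also the third when $\lambda\le3/2$.

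For $\lambda>3/2$, let $r\ge3$ be the largest prime not exceeding $2\lambda$. Bertrand's postulate gives $r>\lambda$. Pairing the factors $j$ and $r-j$ of $(r-1)!$ shows that

$$a_r\ge\frac{(r/2)^{r-1}}{(r-1)!}\ge\frac{r^2}{4(r-1)}\ge\frac98 .$$

Also $a_{r^2}/a_r\le\prod_{j=2r}^{r^2-1}(r/j)<1/9$, and $a_n$ decreases for $n\ge r$. Take $\chi(r)=-1$, and $\chi=0$ at all other primes. Then $\sum\chi(n)a_n\le1-a_r+a_{r^2}<0$, so $\sigma_*>0$. ∎

**Lemma 6** *Suppose that $\sigma_*>0$. For $0<\alpha<\sigma_*$, the GPD $H_{1/\alpha}$ is not determined. Moreover, some GPD has the same image under $T$ as a distribution that lies in no max-domain of attraction.*

**Proof** Put $\kappa=\min(\alpha,1)/2$. Choose a zero $s_0=\beta+i\theta$ of $D$ with

$$\beta\ge\alpha,\qquad \gamma:=\beta+\kappa>\sigma_*.$$

This is possible for $\alpha<\sigma_*$. It is also possible with $\alpha=\beta$, by first choosing a zero with $\beta$ close enough to $\sigma_*$. Note that $\theta\ne0$, since $D>0$ on the real line.

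The transform of $H_{1/\alpha}$ is $L(t)=E[W/(W+t)]$, where $W$ is gamma distributed with shape and rate $\alpha$. On the sector $\Sigma=\{t\neq0:|\arg t|<2\pi/3\}$ we have $|W+t|\ge(W+|t|)/2$. Since $E(W)$ and $E(W^{-\kappa})$ are finite,

$$|L(t)|\le\frac C{1+|t|},\qquad |1-L(t)|\le C|t|^\kappa\qquad(t\in\Sigma). \tag{15}$$

Let $B_\nu$ be the real Banach space of analytic functions on $\Sigma$ that are real on $(0,\infty)$ and have finite norm

$$\|f\|_\nu=\sup|f|/w_\nu,\qquad w_\nu(t)=\min(|t|^\nu,|t|^{-2}).$$

Note that $w_\nu(t/n)\le n^2w_\nu(t)$. Replacing $L$ by $L+f$ leaves the right side of (2) unchanged exactly when $\mathcal Bf+\mathcal N(f)=0$, where

$$\mathcal Bf(t)=\sum_{n\ge1}a_n(L^{n-1}f)(t/n),\qquad \mathcal N(f)(t)=\sum_{n\ge2}\frac{a_n}n\sum_{j=2}^n\binom nj(L^{n-j}f^j)(t/n).$$

The operator $\mathcal B$ is bounded on $B_\beta$ and on $B_\gamma$. Since $w_\beta^2\le w_\gamma\le w_\beta$, on the unit ball of $B_\beta$ we have

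$$\|\mathcal N(f)-\mathcal N(\tilde f)\|_\gamma\le C(\|f\|_\beta+\|\tilde f\|_\beta)\|f-\tilde f\|_\beta. \tag{16}$$

*The operator $\mathcal B$ is invertible on $B_\gamma$.* Let $\Sigma_R=\Sigma\cap\{|t|<R\}$. For $R\le1$, Lemma 5 shows that $\mathcal A_0$ is invertible on $\Sigma_R$ in the norm $\sup|f|/|t|^\gamma$, and that its inverse has norm at most $\sum|a_n^*|n^{-\gamma}$. By (15), $\mathcal B-\mathcal A_0$ has norm at most $CR^\kappa$ there. So for $v\in B_\gamma$, the equation $\mathcal Bf=v$ has a unique solution of finite norm on a fixed small $\Sigma_R$, and this norm is at most $C\|v\|_\gamma$.

The identity $f(t)=v(t)-\sum_{n\ge2}a_n(L^{n-1}f)(t/n)$ extends the solution uniquely and analytically from any $\Sigma_R$ to $\Sigma_{2R}$. By (15), the quantity $Q(R)=\sup_{\Sigma_R}|f|/w_\gamma$ satisfies

$$Q(2R)\le\max\Big\{Q(R),\ \|v\|_\gamma+\frac{C\,Q(R)}{1+R}\Big\}.$$

After finitely many doublings $C/(1+R)\le1/2$. It follows that $\|f\|_\gamma\le C\|v\|_\gamma$.

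*The nonlinear equation.* Let $f_0(t)=(t^{s_0}+t^{\bar s_0})(1+t)^{-\beta-2}$, which lies in $B_\beta$ but not in $B_\gamma$. Since $D(s_0)=D(\bar s_0)=0$, (15) gives $\mathcal Bf_0\in B_\gamma$. Let $\mathcal B^{-1}$ denote the inverse on $B_\gamma$. For small $\varepsilon>0$, (16) shows that

$$v\mapsto-\mathcal B^{-1}\big(\varepsilon\mathcal Bf_0+\mathcal N(\varepsilon f_0+v)\big)$$

is a contraction of a ball of radius $C\varepsilon$ in $B_\gamma$. For its fixed point $v$, the function $f=\varepsilon f_0+v$ is non-zero and solves $\mathcal Bf+\mathcal N(f)=0$.

*Return to distributions.* Let $\mathcal C$ consist of the rays $\arg t=\pm3\pi/5$, oriented upwards, and put

$$g(x)=\frac1{2\pi i}\int_{\mathcal C}e^{xt}f(t)\,dt,\qquad x\ge0 .$$

Then $g$ is real and $|g(x)|\le C\varepsilon(1+x)^{-1-\beta}$. By Fubini's theorem and Cauchy's formula its Laplace transform is $f$, so $\int g=f(0+)=0$. The density of $H_{1/\alpha}$ is $(1+x/\alpha)^{-1-\alpha}$, and $\beta\ge\alpha$. For small $\varepsilon$, adding $g$ changes this density by a factor between $1/2$ and $3/2$. The result is the density of a distribution $F\ne H_{1/\alpha}$ with $TF=TH_{1/\alpha}$.

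Finally, take $\alpha=\beta$. On $\mathcal C$ we have $f(t)=\varepsilon(t^{s_0}+t^{\bar s_0})+O(|t|^\gamma)$. Hankel's formula gives

$$g(x)=2\varepsilon\operatorname{Re}\frac{x^{-1-s_0}}{\Gamma(-s_0)}+O(x^{-1-\gamma}).$$

Up to a term $o(1)$, the function $x^\beta(1-F(x))$ is therefore positive, non-constant and periodic in $\log x$. So the tail of $F$ is not regularly varying, and $F$ does not have all moments. It lies in no max-domain of attraction. ∎

**Proof of (i) and (iii).** The negative statements follow from Lemmas 5 and 6. For (iii), use $H_{1/\alpha'}$ with $\alpha<\alpha'<\sigma_*$.

For the positive statements, let $\lambda\le3/2$, $\alpha\ge0$ and $\Lambda(\lambda,\alpha)\ge0$. Suppose that $TF_1=TF_2$ and that $F_1$ has a finite moment of order $\alpha$. Then so does $TF_1$, because the $\alpha$-th power of the mean is at most $\sum_{i\le N}Y_i^\alpha$. So does $F_2$, because $TF_2\ge q_1F_2$ as measures.

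For an integer $1\le j\le\alpha$, the $j$-th moment of $TF$ is $E(N^{1-j})$ times that of $F$, plus a polynomial in lower moments. These moments of $F_1$ and $F_2$ therefore agree. Taylor's formula and dominated convergence give $h(t)=o(t^\alpha)$ as $t\downarrow0$.

If $F_1\ne F_2$, then $|h|/w$ attains a positive maximum on $(0,1]$. At that point the left side of (10), with $g=h$, is positive. The right side is zero by (7). This contradiction proves uniqueness. ∎

**Proof of (ii).** Note that $E[N\ell(N)]=q_1\Lambda(\lambda,0)$. Apply (10) with $\alpha=0$ and $g=h$, at a point where $|h|$ attains its maximum over $(0,t_1]$. By (7),

$$q_1\Lambda(\lambda,0)\max_{(0,t_1]}|h|\le\rho(TF_1,TF_2).$$

Letting $t_1\to\infty$ gives the lower bound in (3).

For the upper bound, let $F_i$ put mass $1-\varepsilon$ at $0$ and distribute the remainder according to a probability measure $\mu_i$. Then $h=\varepsilon f$ with $f=L_{\mu_1}-L_{\mu_2}$, and $\delta\le\varepsilon$. By (9), as $\varepsilon\to0$ the ratio in (3) tends to $q_1\sup|\mathcal A_0f|/\sup|f|$.

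Up to a scalar multiple, $f$ can be any non-zero real polynomial in $e^{-t}$ that vanishes at $t=0$. By the Weierstrass theorem, the resulting upper bound also holds for

$$f(t)=\cos(\theta\log t)\,\big(1-|\log t|/R\big)_+ .$$

Here $\sup|f|=1$ and $\sup|\mathcal A_0f|\le|D(i\theta)|+R^{-1}\sum a_n\log n$. So the infimum in (3) is at most $q_1|D(i\theta)|$ for every real $\theta$.

The logarithms of the primes are linearly independent over $\mathbb Q$. Kronecker's theorem gives a sequence $\theta_j$ with $r^{-i\theta_j}\to-1$ for every prime $r$. Then $D(i\theta_j)\to\Lambda(\lambda,0)$, which proves (3). ∎

### A.3 Proof of Theorem 3

In this section all constants are absolute. Let $\rho^*$ be defined like $\rho$, with the supremum taken over the sector $|\arg t|\le1/20$. Since $L_G(t)=t\int_0^\infty e^{-tx}G(x)\,dx$, the distance $\rho^*$ is at most twice the Kolmogorov distance.

**Proof of (i).** We prove the stronger inequality

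$$\rho(F_1,F_2)\le C\rho^*(TF_1,TF_2),\qquad\lambda\le\lambda_0. \tag{17}$$

For $\lambda\le1/2$ this follows from (3), because $\Lambda(\lambda,0)\ge2-e^{1/2}$ and $q_1\ge1/2$. Assume now that $1/2\le\lambda\le\lambda_0$. In Lemma 4 with $\alpha=0$ we then have $S<1.16$, $\mathcal P1\le6$ and $c\ge1/5$. Put $\eta=\rho^*(TF_1,TF_2)/q_1$, and note that $q_1\ge1/2$ still holds.

**Step 1: a lower bound for $D$.** Let $S(s)=\sum_{\ell(n)=-1}a_nn^{-s}$. As in (14), $D(s)=(1+S(s)/2)^2-K(s)$. By (12), the Dirichlet series $K$ has non-negative coefficients. For $\operatorname{Re}s\ge0$, therefore,

$$|K(s)|\le K(0)=(1-S/2)^2-\Lambda(\lambda,0)\le(1-S/2)^2 .$$

On the other hand,

$$\operatorname{Re}\big(1+S(s)/2\big)=1-S/2+\tfrac12\sum_{\ell(n)=-1}a_n(1+\operatorname{Re}n^{-s}).$$

With $\theta=\operatorname{Im}s$ we have $1+\operatorname{Re}n^{-s}\ge\frac12(1+\cos(\theta\log n))$. For $n=2,3$ write $\theta\log n=\pi j_n+\varepsilon_n$, with $j_n$ odd and $|\varepsilon_n|\le\pi$. Keeping only these two terms gives

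$$C|D(s)|\ge\varepsilon_2^2+\varepsilon_3^2,\qquad\text{while}\qquad \pi(j_2\log3-j_3\log2)=\varepsilon_3\log2-\varepsilon_2\log3 .$$

By Baker (1975, Theorem 3.1) there is a constant $\kappa_0$ such that $|j\log3-j'\log2|\ge(2+|j|+|j'|)^{-\kappa_0}$ for all integers $j,j'$ that are not both zero. Hence

$$|1/D(s)|\le C(1+|s|)^{2\kappa_0},\qquad\operatorname{Re}s\ge0. \tag{18}$$

**Step 2: inverting $\mathcal A_0$.** Fix an integer $\nu\ge4\kappa_0+2$ and let $\Phi(s)=(1+s)^{-\nu}/D(s)$. By (18), $\Phi$ lies in the Hardy space $H^2$ of the right half-plane. Since $D'$ is bounded there, $\Phi$ and $\Phi'$ have $L^2$ norms at most $C$ on the imaginary axis.

By the Paley–Wiener and Plancherel theorems, $\Phi$ is the Laplace transform of a function $\varphi$ on $[0,\infty)$ with $\int(1+v^2)|\varphi(v)|^2\,dv\le C$. In particular $\int|\varphi|\le C$.

The convolution of $\varphi$ with the measure that has masses $a_n$ at $\log n$ is the gamma density with transform $(1+s)^{-\nu}$. So every bounded smooth function $f$ on $\mathbb R$ with bounded derivatives satisfies

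$$f=\varphi*\Big(1+\frac d{dv}\Big)^{\nu}\sum_na_nf(\cdot-\log n). \tag{19}$$

**Step 3: two estimates on a ray.** For $0\le\phi\le1/20$ let $M(\phi)=\sup_{|\arg t|\le\phi}|h(t)|$, which is at most 2. The inequality $xe^{-x/2}\le1-e^{-x}$ for $x\ge0$ shows that $|tL_i'(t)|\le1-L_i(|t|)$ in the sector. Integrate along an arc, and use (8) and $\sum(n-1)a_n=\lambda e^\lambda<2$. This gives

$$\sum_n|A_n(re^{i\vartheta})-A_n(r)|\le2|\vartheta|\,\delta(r)\le\delta(r)/10,\qquad|\vartheta|\le1/20. \tag{20}$$

Fix $|\vartheta|\le\phi$ and $\tau>0$ with $\phi+\tau\le1/20$, and put $g(r)=h(re^{i\vartheta})$. Consider a point $r_0$ at which $\mu=|g(r_0)|$ is the maximum of $|g|$ on $(0,r_0]$. Since $g(0+)=0$, the supremum of such values $\mu$ is $\sup|g|$.

By (7) and (20), $|\mathcal Ag|\le\eta+\mu\delta/10$ on $(0,r_0]$. Lemma 4 gives $\mu\mathcal P\delta(r_0)/5\le6\eta+\mu\mathcal P\delta(r_0)/10$. As $\mathcal P\delta\ge\delta$, we obtain the first estimate:

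$$\mu\,\delta(r_0)\le60\eta. \tag{21}$$

Next, (7), (9) and (20) show that

$$|\mathcal A_0h(t)|\le\eta+3\delta(|t|)M(\phi+\tau)\qquad\text{for }|\arg t|\le\phi+\tau .$$

Apply (19) to $f(v)=h(e^{v+i\vartheta})$ at $v=\log r_0$. Because $\varphi$ is supported on $[0,\infty)$, only derivatives at points $v\le\log r_0$ occur. Bound them by Cauchy's inequalities on discs of radius $\tau$, using $\delta(2r_0)\le2\delta(r_0)$. This gives the second estimate:

$$\mu\le C\tau^{-\nu}\big(\eta+\delta(r_0)M(\phi+\tau)\big). \tag{22}$$

**Step 4: iteration.** Multiply (22) by $\mu$, and use (21) and $\mu\le M(\phi+\tau)$. Taking suprema gives

$$M(\phi)^2\le C\tau^{-\nu}\eta\,M(\phi+\tau).$$

We iterate this in the manner of Moser. With $\phi_j=(1-2^{-j})/20$, it reads $M(\phi_{j-1})^2\le C2^{j\nu}\eta M(\phi_j)$. Since $M\le2$,

$$\rho(F_1,F_2)=M(0)\le\prod_{j\ge1}(C2^{j\nu}\eta)^{2^{-j}}=C4^\nu\eta .$$

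This proves (17). ∎

**Proof of (ii).** Laplace transforms extend continuously to the closed sector together with $\infty$, which is compact. The distributions therefore form a separable space under $\rho^*$. Fix a sequence $F^{(i)}$ whose images are dense in the range of $T$.

Let $\hat G$ be the empirical distribution of the observations. Let $\hat F$ be the first $F^{(i)}$ for which $\rho^*(TF^{(i)},\hat G)$ is within $m^{-1/2}$ of its infimum. Then

$$\rho^*(T\hat F,TF)\le2\rho^*(\hat G,TF)+m^{-1/2}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sup|\hat G-TF|>x)\le2e^{-2mx^2}$ (Massart, 1990). With (17) it gives the upper bound.

For the lower bounds we use Le Cam's two-point inequality

$$\mathcal R_m(\lambda)\ge\tfrac12\rho(F_1,F_2)\Big(1-d_{\rm TV}\big((TF_1)^{\otimes m},(TF_2)^{\otimes m}\big)\Big). \tag{23}$$

Take Bernoulli distributions with parameters $1/2+\varepsilon$ and $1/2$, where $\varepsilon=1/(4\sqrt m)$. Then $\rho(F_1,F_2)=\varepsilon$. Revealing all counts and excesses can only increase the Kullback–Leibler divergence between the two samples. That divergence is thus at most $4\varepsilon^2mE(N)\le1/2$, since $E(N)\le2$. By Pinsker's inequality the total variation distance is at most $1/2$, and (23) gives $1/(16\sqrt m)$. ∎

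**Proof of (iii).** By Theorem 2(i) there are $F_1\ne F_2$ with $TF_1=TF_2$. Let $F_i^R$ be the distribution of $\min(Y,R)/R$ for $Y\sim F_i$, which is supported on $[0,1]$. Scale invariance of $\rho$ gives $\rho(F_1^R,F_2^R)\to\rho(F_1,F_2)$ as $R\to\infty$. Coupling each sample with its truncation gives

$$d_{\rm TV}\big((TF_1^R)^{\otimes m},(TF_2^R)^{\otimes m}\big)\le mE(N)\big(2-F_1(R)-F_2(R)\big)\longrightarrow0 .$$

By (23), $\mathcal R_m(\lambda)\ge\rho(F_1,F_2)/2$ for every $m$. ∎
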